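\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Z}{\mathcal Z}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[A continuum of optimal controls]{A continuum of optimal controls for a dense set of targets in the $2D$ Keller-Segel logistic model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Braz e Silva, Guill\'en-Gonz\'alez, Perusato and Rodr\'iguez-Bellido proved that a bilinear tracking problem for the $2D$ Keller-Segel logistic model, with an $L^p$ control cost and $p$ slightly larger than $2$, has at least one solution. We show that this cannot be improved to local uniqueness, or even to countability, on any open set of targets. Let $2<p<3$, let both states be tracked, and let the chemotaxis coefficient and the initial density be nonzero. Suppose that the control cost is present and the pointwise bounds (if any) allow the zero control, or that the cost is absent and the bounds are finite. Then, for a dense set of $L^2$ targets, there is no strict local minimizer and the set of global minimizers contains a Cantor set. For every $N$, the polynomial targets with at least $N$ global minimizers are dense as well. In contrast, adding an $L^2$ control cost to the unconstrained problem gives uniqueness on an open dense set of targets.
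\end{abstract}

\maketitle

\section{Introduction}

\subsection{The controlled model}
This paper concerns the number of solutions of the optimal control problem of \cite{BGPR}. The state system is
\begin{equation}\label{KS}
\left\{\begin{array}{rcll}
\partial_t u-\Delta u+\kappa\nabla\cdot(u\nabla v)&=&ru-\mu u^2&\mbox{in }Q:=(0,T)\times\Omega,\\
\partial_t v-\Delta v+v&=&u+fv&\mbox{in }Q,\\
\partial_{\bf n}u=\partial_{\bf n}v&=&0&\mbox{on }(0,T)\times\partial\Omega,\\
u(0)=u_0,\quad v(0)&=&v_0&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
for a cell density $u$ and a chemical concentration $v$. The control $f$ is defined on $Q_c:=(0,T)\times\Omega_c$ and is extended by zero. Throughout, $\Omega\subset\mathbb R^2$ is smooth, bounded and connected, $\Omega_c\subset\Omega$ is open and nonempty, and
\begin{equation}\label{standing}
\begin{gathered}
T>0,\qquad r\in\mathbb R,\qquad\mu>0,\qquad\kappa\ne0,\qquad2<p<3,\\
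0\le u_0\in L^2(\Omega),\qquad u_0\not\equiv0,\qquad0\le v_0\in W^{2-2/p,p}(\Omega).
\end{gathered}
\end{equation}
The exponent $p$ is the one written $2+$ in \cite{BGPR}. We use the spaces
\begin{align*}
W_2&=\{w\in L^2(0,T;H^1(\Omega)):\ \partial_tw\in L^2(0,T;H^1(\Omega)')\},\\
X_s&=\{w\in L^s(0,T;W^{2,s}(\Omega)):\ \partial_tw\in L^s(Q),\ \partial_{\bf n}w=0\}.
\end{align*}
By \cite[Theorem 1.2]{BGPR}, each $f\in L^p(Q_c)$ determines a unique nonnegative weak solution $S(f)=(u,v)\in W_2\times X_p$ of \eqref{KS}.

Fix weights $\gamma_u,\gamma_v>0$ and $\gamma_f\ge0$. Let $\Gamma={\rm diag}(\gamma_u,\gamma_v)$, and let $H=L^2(Q)^2$ with the scalar product $(y,z)_H=\int_Q\Gamma y\cdot z$. Given a target $y=(u_d,v_d)\in H$, the problem is
\begin{equation}\label{func}
\min_{f\in\F}J_y(f),\qquad J_y(f):=\frac12\|S(f)-y\|_H^2+\frac{\gamma_f}{p}\|f\|_{L^p(Q_c)}^p.
\end{equation}
We take $\F=\{f\in L^p(Q_c):a\le f\le b\}$ with constants $-\infty\le a<b\le\infty$, and we always assume one of the conditions
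\[
{\rm(A)}\quad\gamma_f>0\mbox{ and }a\le0\le b,\qquad\qquad{\rm(B)}\quad\gamma_f=0\mbox{ and }a,b\mbox{ are finite}.
\]
Case (A) includes the unconstrained problem. In both cases \eqref{func} has a solution, by \cite[Theorem 1.3]{BGPR}.

\begin{definition}
We denote by $M(y)$ the set of global minimizers of \eqref{func}. A control $f\in\F$ is a local minimizer if $J_y(\tilde f)\ge J_y(f)$ for all $\tilde f\in\F$ in an $L^p$-neighborhood of $f$. It is a strict local minimizer if, in some such neighborhood, equality holds only for $\tilde f=f$.
\end{definition}

\subsection{Previous results}
Existence of optimal controls and first order conditions are known for many chemotaxis models; see \cite{BGPR,GMR,GMRV} and the references therein. Much less is known about the number of optimal controls, even for scalar equations.

For semilinear elliptic problems with a quadratic control cost, the minimizer is unique when the adjoint state is small \cite{ADH}. Pighin \cite{Pighin} constructed special targets in a ball for which there are at least two global minimizers. Christof and Hafemeyer \cite{CH} used Chebyshev sets to treat every weakly continuous, non-affine control-to-state map between uniformly convex and uniformly smooth spaces. They obtain at least two minimizers for some choice of a desired state and a desired control. They point out that their argument does not allow the desired control to be fixed at zero, as it is in \eqref{func}, and that it does not tell how often nonuniqueness occurs.

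The closest analogues of our results come from approximation theory. Nearest points are generically unique by Stechkin's theorem \cite{St}. Nevertheless, Zamfirescu \cite{Za} showed that for a typical compact set of $\mathbb R^n$, $n\ge2$, in the sense of Baire, the points with several nearest points are dense. See \cite{DZ} for higher finite multiplicities of farthest points. In those works the set is generic, whereas here it is prescribed by \eqref{KS}. We know of no earlier tracking problem governed by a PDE, with a smooth and injective control-to-state map, for which nonuniqueness was shown to occur on a dense set of targets.

\subsection{Main contributions of the paper}
Our first result requires no symmetry, and no condition on the size of $T$, of $\Omega_c$, or of the weights.

\begin{theorem}\label{T1}
Assume \eqref{standing}, $\gamma_u,\gamma_v>0$, and {\rm(A)} or {\rm(B)}. Let $y_0\in H$, let $\varepsilon>0$, and let $O\subset Q_c$ be open and nonempty. There is a target $y\in H$, with $y=y_0$ outside $O$ and $\|y-y_0\|_H<\varepsilon$, such that:
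\begin{enumerate}
\item[(i)] $J_y$ has no strict local minimizer. In particular, $M(y)$ has no isolated point in $L^p(Q_c)$ and contains a Cantor set.
\item[(ii)] There are polynomial targets $y_n\to y$ in $H$ with $\#M(y_n)\to\infty$.
\end{enumerate}
\end{theorem}

Here $\#$ denotes the number of elements, possibly infinite. By (i), every sufficient condition for strict local optimality, of any order, fails at all controls for a dense set of targets.

The targets of Theorem \ref{T1} may be unbounded. The next result shows that, when $0$ lies strictly between the bounds, this is not the cause of the multiplicity.

\begin{theorem}\label{T2}
Assume \eqref{standing}, $\gamma_u,\gamma_v,\gamma_f>0$ and $a<0<b$.
\begin{enumerate}
\item[(i)] For each $y_0\in H$ there is $\Lambda>0$ with the following property. For all small $\varepsilon>0$ there is a target $y$ such that $M(y)$ has no isolated point and
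\[
y=y_0\quad\mbox{for }t<T-\varepsilon,\qquad|y-S(0)|\le\Lambda\quad\mbox{for }t>T-\varepsilon.
\]
Hence the targets for which $M(y)$ contains a Cantor set are dense in $L^q(Q)^2$ for every $q\in[2,\infty)$.
\item[(ii)] If $y_0=S(0)$, then {\rm(i)} holds with every $\Lambda>0$. Moreover, for all $\Lambda>0$ and $N\in\mathbb N$ there is $z\in C_c^\infty(Q)^2$ with $|z|\le\Lambda$ and $\#M(S(0)+z)\ge N$.
\end{enumerate}
\end{theorem}

For example, let $r>0$ and $u_0=v_0=r/\mu$. Then there are positive targets, uniformly as close as we wish to this equilibrium, with a continuum of optimal controls. This is so however short the horizon and however large $\gamma_f$.

The last result complements the first two. The exceptional targets form a meager set, and in the unconstrained case their density is caused by the use of $L^{2+}$ in place of $L^2$ in the cost.

\begin{theorem}\label{T3}
Assume \eqref{standing} and $\gamma_u,\gamma_v>0$.
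\begin{enumerate}
\item[(i)] Under {\rm(A)} or {\rm(B)}, $M(y)$ is a singleton for all $y$ in a dense $G_\delta$ subset of $H$.
\item[(ii)] Let $\gamma_f>0$, $\F=L^p(Q_c)$ and $\sigma>0$. Then $J_y+\frac\sigma2\|\cdot\|_{L^2}^2$ has a unique global minimizer for all $y$ in an open dense subset of $H$.
\end{enumerate}
\end{theorem}

Part (i) follows from a classical argument, and we claim no novelty for it. We do not know whether a smooth target can give a continuum of optimal controls for arbitrary data.

The idea behind Theorems \ref{T1} and \ref{T2} is as follows. Given a control $f$, a small local change of the target prescribes the Lagrange multipliers of $f$ on a small ball. We prescribe them so that $f$ violates a second order necessary condition. Countably many such changes fit into disjoint regions, and a fixed-point theorem directs them at all would-be strict local minimizers at once.

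Our second order conditions are parabolic counterparts of those of Kelley \cite{Kelley} and Goh \cite{Goh} for singular arcs. Fixed-point theorems are a classical tool for nearest point problems \cite{Vlasov}, and the passage to probability measures is the device of mixed strategies \cite{Gl}.

Section \ref{S2} collects facts on the state and adjoint systems. Sections \ref{S3}, \ref{S4} and \ref{S5} contain the proofs of the three theorems.

\section{Preliminary results}\label{S2}

We write $Q_\tau=(\tau,T)\times\Omega$, and $X_s(Q_\tau)$ for the space $X_s$ over $Q_\tau$. We set $p^*=4p/(4-p)$, so that $p^*>4$ and $1/p^*+1/4=1/p$.

\begin{theorem}[See \cite{DHP,LSU}]\label{heat}
Let $1<s<\infty$ and $1\le m<\infty$. The operator $\partial_t-\Delta$ is an isomorphism from $\{w\in X_s:w(0)=0\}$ onto $L^s(Q)$. The embedding $X_s\subset L^m(Q)$ is continuous if $\frac1m\ge\frac1s-\frac12$, and $\nabla:X_s\to L^m(Q)$ is continuous if $\frac1m\ge\frac1s-\frac14$. Both maps are compact when the inequalities are strict. If $s>2$, then $X_s$ embeds compactly in a H\"older space on $\overline Q$. If $s>4$, then $\nabla$ maps $X_s$ into $L^\infty(Q)$. Finally, $W_2$ embeds in $L^4(Q)$, and compactly in $L^m(Q)$ for $m<4$.
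\end{theorem}

We also use the corresponding interior estimates for the heat equation.

\begin{theorem}[Fan \cite{Fan}, Glicksberg \cite{Gl}]\label{FG}
Let $\mathcal X$ be a nonempty compact convex subset of a locally convex Hausdorff space. Let $\Theta$ assign to each $x\in\mathcal X$ a nonempty convex set $\Theta(x)\subset\mathcal X$, and suppose that its graph is closed. Then $x\in\Theta(x)$ for some $x\in\mathcal X$.
\end{theorem}

\begin{lemma}\label{state}
Let $0<\tau<\tau'<T$ and $(u,v)=S(f)$.
\begin{enumerate}
\item[(a)] As a map from $L^p(Q_c)$ into $W_2\times X_p$ or into $X_p(Q_\tau)^2$, $S$ is bounded on bounded sets and sequentially weakly continuous. In particular, $f_n\rightharpoonup f$ implies $S(f_n)\to S(f)$ in $H$ and uniformly on $Q_\tau$, and $\nabla S(f_n)\to\nabla S(f)$ in $L^4(Q_\tau)$.
\item[(b)] $u>0$ in $Q$, $v>0$ a.e.\ in $Q$, and $S$ is injective.
\item[(c)] If $f$ is bounded in $Q_\tau$, then $\nabla u$ and $\nabla v$ are bounded in $Q_{\tau'}$.
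\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bound in $W_2\times X_p$ is \cite[Theorem 1.2]{BGPR}. It is stated there for $p$ close to $2$. It extends to $p<3$ by \cite[Theorem 2.1]{BGPR}, because $u+fv\in L^p(Q)$ once $v$ is bounded. Weak continuity follows from the passage to the limit in \cite[Section 4]{BGPR} and from uniqueness.

It remains to bound $u$ in $X_p(Q_\tau)$. It solves the Neumann heat equation with right-hand side
\[
g=-\kappa\nabla u\cdot\nabla v+(r-\mu u-\kappa\Delta v)u,
\]
where $\nabla v\in L^{p^*}$ and $r-\mu u-\kappa\Delta v\in L^p$. We apply Theorem \ref{heat} repeatedly, with a cutoff in time at each step. Initially $g\in L^{4/3}$. If $u\in X_s$ with $s<2$, then $g\in L^{\tilde s}$ with $1/\tilde s=1/s-(1/2-1/p)$. After finitely many steps, $u\in X_s$ for some $s>2$. Then $u\in L^\infty$ and $\nabla u\in L^4$, so that $g\in L^p$.

(b) Since $p^*>4$, the Harnack inequality of \cite{AS} applies to the first equation of \eqref{KS}. If $u(t_0,x_0)=0$ at a point of $Q$, then $u=0$ in $(0,t_0)\times\Omega$, which contradicts $u_0\not\equiv0$. Almost everywhere on $\{v=0\}$ we have $\partial_tv=\Delta v=0$, hence $u=0$. So this set is null, and the second equation of \eqref{KS} determines $f$ from $(u,v)$.

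(c) Away from $t=\tau$ we have $v\in X_s$ for all $s<\infty$. Hence $g\in L^{p^*}$ there, and $u\in X_{p^*}(Q_{\tau'})$.
\end{proof}

For any triple $(u,v,f)\in W_2\times X_2\times L^p(Q_c)$, the linearized operator and its adjoint are
\begin{align*}
\A(U,V)&=\begin{pmatrix}\partial_tU-\Delta U+\kappa\nabla\cdot(U\nabla v+u\nabla V)-(r-2\mu u)U\\ \partial_tV-\Delta V+V-U-fV\end{pmatrix},\\
\A^*(\lambda,\eta)&=\begin{pmatrix}-\partial_t\lambda-\Delta\lambda-\kappa\nabla v\cdot\nabla\lambda-(r-2\mu u)\lambda-\eta\\ -\partial_t\eta-\Delta\eta+\eta-f\eta+\kappa\nabla\cdot(u\nabla\lambda)\end{pmatrix}.
\end{align*}
Here $(U,V)\in W_2\times X_2$ vanishes at $t=0$, and $(\lambda,\eta)\in X_2\times W_2$ vanishes at $t=T$. The equations for $U$ and $\eta$ are variational, with zero flux. We write $\A_f$ and $\A_f^*$ when $(u,v)=S(f)$. (The system printed in \cite[(1.4)]{BGPR} omits the logistic terms and has the opposite sign of $\kappa$, so we prove what we need.)

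\begin{lemma}\label{linear}
The operators $\A$ and $\A^*$ are isomorphisms onto $L^2((H^1)')\times L^2(Q)$ and $L^2(Q)\times L^2((H^1)')$, respectively. They depend continuously on $(u,v,f)$ in the operator norm, and their inverses are bounded on bounded sets of triples.

Moreover, let $\A_f^*\xi=g\in L^2(Q)^2$, $\tau>0$ and $D'\Subset D\Subset Q$. Then
\begin{gather}
\|\xi\|_{X_2(Q_\tau)}\le C\|g\|_{L^2(Q_\tau)},\qquad\|\xi\|_{L^\infty(Q_\tau)}\le C\|g\|_{L^p(Q_\tau)},\label{adj1}\\
\|\xi\|_{L^\infty(D')}\le C\big(\|g\|_{L^2(Q)}+\|g\|_{L^p(D)}\big),\label{adj2}
\end{gather}
with $C$ uniform for $f$ in bounded sets. If $f_n\rightharpoonup f$ in $L^p$ and $g_n\rightharpoonup g$ in $L^2$, then $\xi_n\rightharpoonup\xi$ in $X_2(Q_\tau)^2$.
\end{lemma}

\begin{proof}
List first the component which belongs to $W_2$. Each operator then has the form $\pm\partial_t-\Delta+1+B(t)$. The inequalities
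\[
\|w\|_{L^4}^2\le C\|w\|_{L^2}\|w\|_{H^1},\quad\|fw\|_{L^2}\le C\|f\|_{L^p}\|w\|_{H^1},\quad\|fw\|_{(H^1)'}\le C\|f\|_{L^p}\|w\|_{L^2}
\]
on $\Omega$ give, for every $\delta>0$,
\[
\|B(t)w\|_{(H^1)'\times L^2}^2\le\delta\|w\|_{H^1\times H^2}^2+C_\delta\big(1+\|u\|_{L^4}^4+\|\nabla v\|_{L^4}^4+\|f\|_{L^p}^2\big)\|w\|_{L^2\times H^1}^2.
\]
The factor in parentheses belongs to $L^1(0,T)$. Test the two equations by $w_1$ and $w_2-\Delta w_2$ and use Gronwall's lemma. This gives an a priori estimate, which is uniform when $B$ is replaced by $\theta B$ with $\theta\in[0,1]$. The method of continuity gives invertibility. Continuity with respect to $(u,v,f)$ follows from H\"older's inequality. The same argument works on $Q_\tau$. It also works for the scalar operators $\pm\partial_t-\Delta+1-f$, both in $W_2$ and in $X_2$.

Let $\xi=(\lambda,\eta)$. By Lemma \ref{state}(a), $\nabla\cdot(u\nabla\lambda)\in L^2(Q_\tau)$. The scalar result then gives $\eta\in X_2(Q_\tau)$ and the first estimate in \eqref{adj1}. Fix $s\in(2,p)$. By Theorem \ref{heat},
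\begin{equation}\label{lower}
\big\|(\nabla v\cdot\nabla\lambda,\ \nabla u\cdot\nabla\lambda,\ u\lambda,\ \lambda,\ \eta,\ f\eta)\big\|_{L^s(Q_\tau)}\le C\|\xi\|_{X_2(Q_\tau)}.
\end{equation}
Apply the global or the interior $L^s$ estimate for the heat equation, first to $\lambda$ and then to $\eta$. Since $X_s\subset L^\infty$, we obtain the two remaining bounds.

Finally, $\xi_n$ is bounded in $X_2\times W_2$. Along a weakly convergent subsequence, $\lambda_n$, $\nabla\lambda_n$ and $\eta_n$ converge strongly in $L^3(Q)$. Thus we can pass to the limit in $\A_{f_n}^*\xi_n=g_n$, and uniqueness identifies the limit with $\xi$.
\end{proof}

The multipliers of a control $f$ for a target $y$ are defined by
\[
\xi(f,y)=(\lambda,\eta):=(\A_f^*)^{-1}\Gamma(S(f)-y).
\]
Let $\tilde f$ be another control, $F=\tilde f-f$ and $(U,V)=S(\tilde f)-S(f)$. Subtracting the two state systems, we find
\[
\A_f(U,V)=\big(-\kappa\nabla\cdot(U\nabla V)-\mu U^2,\ vF+FV\big).
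\]
Testing by $\xi=\xi(f,y)$ gives the exact expansion
\begin{equation}\label{expansion}
\frac12\|S(\tilde f)-y\|_H^2-\frac12\|S(f)-y\|_H^2=\int_Qv\eta F+R_\xi(U,V,F),
\end{equation}
where
\[
R_\xi(U,V,F):=\int_Q\Big(\frac{\gamma_u}2-\mu\lambda\Big)U^2+\frac{\gamma_v}2V^2+\kappa U\nabla V\cdot\nabla\lambda+\eta FV.
\]
Since the nonlinearities in \eqref{KS} are quadratic, we also have
\begin{equation}\label{mid}
\bar\A(U,V)=(0,\bar vF),
\end{equation}
where $\bar\A$ is the operator $\A$ at the midpoint $(\bar u,\bar v,\bar f)$ of $(S(f),f)$ and $(S(\tilde f),\tilde f)$. In particular, $\|(U,V)\|_{W_2\times X_2}\le C\|F\|_{L^2}$ on bounded sets of controls. It also follows that, for each $F\in L^p(Q_c)$,
\begin{equation}\label{deriv}
\theta^{-1}\big(S(f+\theta F)-S(f)\big)\to\A_f^{-1}(0,vF)\quad\mbox{in }W_2\times X_2\mbox{ as }\theta\to0.
\end{equation}

\section{Proof of Theorem \ref{T1}}\label{S3}

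\subsection{An abstract multiplicity theorem}
Let $y_*\in H$, and let $\Z_j\subset H$, $j\ge1$, be closed convex sets which contain $0$ and satisfy $\sum_j\sup_{\Z_j}\|\cdot\|_H<\infty$. We give $\Z=\prod_j\Z_j$ the product of the weak topologies, which is compact and metrizable. For $z=(z_j)\in\Z$ we put
\[
y(z)=y_*+\sum_jz_j.
\]
In the next statement, $Z_j(f,z)$ plays the role of a $j$-th perturbation which rules out $f$ as a local minimizer.

\begin{theorem}\label{abstract}
Let $\B\subset\F$ contain $M(y(z))$ for all $z\in\Z$. Let $Z_j:\F\times\Z\to H$ be maps such that:
\begin{enumerate}
\item[(C)] If $f_n\rightharpoonup f$ in $L^p$ and $z^n\to z$ in $\Z$, then $Z_j(f_n,z^n)\to Z_j(f,z)$ strongly.
\item[(E)] If $f\in\B$ is a local minimizer of $J_{y(z)}$, then $Z_j(f,z)\in\Z_j\setminus\{z_j\}$ for all sufficiently large $j$, depending on $f$ and $z$.
\end{enumerate}
Let $\Pi_n:H\to H$ be continuous affine maps which converge pointwise to the identity. Then there are $z,z^n\in\Z$ such that no element of $\B$ is a strict local minimizer of $J_{y(z)}$, and
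\[
y_n:=\Pi_ny(z^n)\to y(z)\mbox{ in }H,\qquad\#M(y_n)\to\infty.
\]
In particular, $M(y(z))$ has no isolated point and contains a Cantor set.
\end{theorem}

\begin{proof}
Composing $Z_j$ with the projection onto $\Z_j$ preserves (C) and (E). So we assume that $Z_j$ takes its values in $\Z_j$.

\smallskip
{\bf Step 1:} Localized problems.

Let $\F_i$, $i\ge1$, be the intersections of $\F$ with the closed balls of $L^p(Q_c)$ which have rational radius and center in a fixed countable dense subset of $\F$. With the weak topology, each $\F_i$ is a compact metric space. Let $\mathcal P_i$ be the set of its Borel probability measures, with the weak-$*$ topology.

Write $J_y(f)=c(f)-(S(f),y)_H+\frac12\|y\|_H^2$. The function $c$ is bounded and lower semicontinuous on $\F_i$. Hence the set $M_i(y)$ of minimizers of $J_y$ over $\F_i$ is nonempty and compact. We claim that
\begin{equation}\label{closed}
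y_n\rightharpoonup y,\quad\nu^n\to\nu\mbox{ in }\mathcal P_i,\quad\nu^n(M_i(y_n))=1\quad\Longrightarrow\quad\nu(M_i(y))=1.
\end{equation}
Indeed, $S(\F_i)$ is compact in $H$, so $(S(\cdot),y_n)_H\to(S(\cdot),y)_H$ uniformly on $\F_i$. By lower semicontinuity, $\int J_y\,d\nu\le J_y(f)$ for every $f\in\F_i$, which proves \eqref{closed}.

\smallskip
{\bf Step 2:} A fixed point.

On each $\F_i$ consider the countably many continuous functions
\[
\omega=m\,\big(1/k-{\rm dist}(\cdot,g)\big)_+,
\]
where $m,k\in\mathbb N$, $g$ runs through a countable dense subset of $\F_i$, and dist is a metric for the weak topology. Let $(i_j,\omega_j)_{j\ge1}$ be a sequence in which every such pair $(i,\omega)$ occurs infinitely often. On the compact convex metrizable set $\mathcal X=\big(\prod_i\mathcal P_i\big)\times\Z$ define
\[
T_j(\nu,z)=\frac{\int\omega_j(f)Z_j(f,z)\,d\nu_{i_j}(f)}{\max\big\{1,\int\omega_j\,d\nu_{i_j}\big\}}.
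\]
This belongs to $\Z_j$, which is closed and convex and contains $0$. By (C), $Z_j$ is uniformly continuous on $\F_{i_j}\times\Z$. Therefore $T_j$ is continuous into the norm topology of $H$. Set
\[
\Theta_n(\nu,z)=\big\{(\nu',z'):\ \nu_i'\big(M_i(\Pi_ny(z))\big)=1\ \ \forall i,\quad z_j'=T_j(\nu,z)\ \ \forall j\big\}.
\]
These sets are nonempty and convex, and the graph of $\Theta_n$ is closed by \eqref{closed}. Theorem \ref{FG} gives a fixed point $(\nu^n,z^n)$.

Along a subsequence, $(\nu^n,z^n)\to(\nu,z)$. Then $z_j^n=T_j(\nu^n,z^n)$ converges strongly for each $j$, so $y(z^n)\to y:=y(z)$ in $H$. The maps $\Pi_n$ are uniformly Lipschitz by the Banach--Steinhaus theorem, hence $y_n\to y$. Using \eqref{closed} again, we obtain
\begin{equation}\label{fixed}
\supp\nu_i\subset M_i(y)\quad\forall i,\qquad z_j=T_j(\nu,z)\quad\forall j.
\end{equation}
We relabel this subsequence; the assertion on $y_n$ is understood along it.

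\smallskip
{\bf Step 3:} No isolated point of any $\supp\nu_i$ is a local minimizer of $J_y$ lying in $\B$.

Let $f$ be isolated in $\supp\nu_i$, for the weak topology. Then $\nu_i(\{f\})>0$. One of the functions $\omega$ vanishes on the rest of the support and satisfies $\omega(f)\nu_i(\{f\})\ge1$. For the infinitely many $j$ with $(i_j,\omega_j)=(i,\omega)$, \eqref{fixed} reads $z_j=Z_j(f,z)$. The claim follows from (E).

\smallskip
{\bf Step 4:} Conclusion.

If $f\in\B$ were a strict local minimizer of $J_y$, then $M_i(y)=\{f\}$ for some small ball $\F_i\ni f$. Thus $\supp\nu_i=\{f\}$, contrary to Step 3. An isolated point of $M(y)\subset\B$ would be a strict local minimizer. So $M(y)$ is a nonempty perfect subset of a Banach space, and it contains a Cantor set.

The sets $M(y_n)$ and $M(y)$ are uniformly bounded. This is clear in case (B), and it follows by comparison with $f=0$ in case (A). Choose $\F_i$ containing all of them. Then $\supp\nu_i\subset M(y)$ and $\supp\nu_i^n\subset M(y_n)$. By Step 3, $\supp\nu_i$ is infinite. Given $N$, there are therefore $N$ disjoint open subsets of $\F_i$ of positive $\nu_i$-measure. For large $n$, each of them has positive $\nu_i^n$-measure, and so meets $M(y_n)$.
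\end{proof}

\subsection{A second order condition where $\eta$ vanishes}

\begin{lemma}\label{necessary}
Let $f$ be a local minimizer of $J_y$, and let $\xi=(\lambda,\eta)=\xi(f,y)$. In case {\rm(A)},
\begin{equation}\label{fbound}
\gamma_f|f|^{p-1}\le v|\eta|\quad\mbox{a.e.\ in }Q_c.
\end{equation}
In both cases, suppose that $\eta=0$ in a ball $D\Subset Q_c$. Let $F$ be a bounded function which vanishes outside $D$ and satisfies $f+\theta F\in\F$ for small $\theta>0$. Then $(U,V)=\A_f^{-1}(0,vF)$ satisfies $R_\xi(U,V,F)\ge0$.
\end{lemma}

\begin{proof}
By \eqref{expansion} and \eqref{deriv}, $\int(\gamma_f|f|^{p-2}f+v\eta)(\tilde f-f)\ge0$ for all $\tilde f\in\F$. In case (A) we may take $\tilde f=f1_{Q_c\setminus E}$ for any measurable $E$. This gives $\gamma_f|f|^p+v\eta f\le0$ a.e., and hence \eqref{fbound}.

If $\eta=0$ in $D$, then either $\gamma_f=0$ or $f=0$ in $D$. In both cases,
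\[
J_y(f+\theta F)-J_y(f)=\theta^2R_\xi(U,V,F)+o(\theta^2)+O(\theta^p).
\]
Since $p>2$, the conclusion follows.
\end{proof}

We shall let $F$ concentrate at a point, and the next lemma allows us to freeze the coefficients there. Let $|(t,x)|_*=(t^2+|x|^4)^{1/4}$. This defines a metric on $\mathbb R^3$ whose balls of radius $\rho$ have measure proportional to $\rho^4$.

\begin{lemma}\label{freeze}
Fix $f\in L^p(Q_c)$, a ball $D\Subset Q_c$ and a point $P\in D$. Put $d=|\cdot-P|_*$ and $k=\kappa u(P)$. There are $\alpha\in(0,1)$ and $\rho_0,C>0$ with the following property. Let $h$ be bounded and supported in $\{d\le\rho_0\}$, and let $w^0=(U^0,V^0)\in L^2(D)^2$ solve
\begin{equation}\label{frozen}
\partial_tU^0-\Delta U^0+k\Delta V^0=0,\qquad\partial_tV^0-\Delta V^0=h
\end{equation}
in the sense of distributions in $D$. Then $(U,V)=\A_f^{-1}(0,h)$ satisfies
\[
\|(U,V)-w^0\|_{L^2(D)}+\|(U,V,\nabla V)\|_{L^4(Q\setminus D)}\le C\mathcal N,\qquad\mathcal N:=\|d^\alpha w^0\|_{L^2(D)}.
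\]
\end{lemma}

\begin{proof}
Choose $\rho_0$ and $\zeta\in C_c^\infty(D)$ with $\zeta=1$ on $\{d\le2\rho_0\}$. With $s$ as in \eqref{lower}, choose $\alpha$ so small that $|u-u(P)|\le Cd^\alpha$ in $D$ and $d^{-\alpha}\in L^{2s/(s-2)}(D)$.

\smallskip
{\bf Step 1:} The $L^2$ estimate.

Let $g\in L^2(Q)^2$ and $\psi=(\psi_1,\psi_2)=(\A_f^*)^{-1}g$. The adjoint of the operator in \eqref{frozen} is
\[
\mathcal L^*\psi=(-\partial_t\psi_1-\Delta\psi_1,\ -\partial_t\psi_2-\Delta\psi_2+k\Delta\psi_1).
\]
By \eqref{adj1} and density, $\zeta\psi$ is an admissible test function in \eqref{frozen}. Thus $\int(U,V)\cdot g=\int h\psi_2=\int w^0\cdot\mathcal L^*(\zeta\psi)$, and
\[
\int_Q\big((U,V)-\zeta w^0\big)\cdot g=\int_Dw^0\cdot\big[\mathcal L^*(\zeta\psi)-\zeta\A_f^*\psi\big].
\]
The bracket consists of three kinds of terms. Those containing derivatives of $\zeta$ vanish near $P$ and are bounded in $L^2$ by $C\|g\|_{L^2}$. The term $\zeta(k-\kappa u)\Delta\psi_1$ is at most $Cd^\alpha|\Delta\psi_1|$. The others are bounded in $L^s$ by $C\|g\|_{L^2}$, by \eqref{lower}. So $d^{-\alpha}$ times the bracket is bounded in $L^2$ by $C\|g\|_{L^2}$. It follows that
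\begin{equation}\label{L2est}
\|(U,V)-\zeta w^0\|_{L^2(Q)}\le C\mathcal N.
\end{equation}
Since $\|w^0\|_{L^2(D\cap\{d>\rho_0\})}\le C\mathcal N$, this proves the first estimate. It also shows that $\|(U,V)\|_{L^2(\{d>\rho_0\})}\le C\mathcal N$.

\smallskip
{\bf Step 2:} The estimate outside $D$.

Take $\zeta_1\in C_c^\infty(D\cap\{d>\rho_0\})$ equal to $1$ on the support of the derivatives of $\zeta$. Testing the equation for $V$ by $\zeta_1^2V$ and using Gronwall's lemma, we get $\|\nabla(\zeta_1V)\|_{L^2(Q)}\le C\mathcal N$. Let $\vartheta=1-\zeta$. As $\vartheta h=0$, the two components of $\A_f(\vartheta U,\vartheta V)$ are
\begin{gather*}
(\partial_t\vartheta+\Delta\vartheta)U+\kappa(U\nabla v+u\nabla V)\cdot\nabla\vartheta+\nabla\cdot\big((\kappa uV-2U)\nabla\vartheta\big),\\
(\partial_t\vartheta-\Delta\vartheta)V-2\nabla\vartheta\cdot\nabla V.
\end{gather*}
They are bounded by $C\mathcal N$ in $L^2((H^1)')$ and in $L^2(Q)$, because $u\in L^\infty(D)$ and $\nabla v\in L^\infty(0,T;L^p(\Omega))$. By Lemma \ref{linear}, $\|(\vartheta U,\vartheta V)\|_{W_2\times X_2}\le C\mathcal N$. Theorem \ref{heat} now gives the second estimate.
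\end{proof}

\begin{lemma}\label{kelley}
Let $f$ be a local minimizer of $J_y$. Suppose that $\xi(f,y)=(K,0)$ in a ball $D\Subset Q_c$, where $K$ is a constant. Then
\[
(2\mu K-\gamma_u)\,\kappa^2\inf_Du^2\le2\gamma_v.
\]
\end{lemma}

\begin{proof}
Since $a<b$ and $v>0$ a.e., there are $\delta>0$ and a set $E\subset D$ of positive measure such that $v\ge\delta$ on $E$, and either $f+\delta\le b$ on $E$ or $f-\delta\ge a$ on $E$. Let $P\in E$ be a density point of $E$ for the metric $|\cdot|_*$, and let $d$ and $k$ be as in Lemma \ref{freeze}. For small $\rho$ put
\[
E_\rho=E\cap\{d\le\rho\},\qquad h=1_{E_\rho}/|E_\rho|.
\]
Then $0\le h\le C\rho^{-4}$ and $\int h=1$. Lemma \ref{necessary} applies to one of $\pm h/v$, and $R_\xi$ is even. Hence $(U,V)=\A_f^{-1}(0,h)$ satisfies $R_\xi(U,V,h/v)\ge0$.

Consider the kernels
\[
G=\frac{e^{-|x|^2/4t}}{4\pi t}1_{\{t>0\}},\qquad G_1=-t\Delta G=\Big(1-\frac{|x|^2}{4t}\Big)G.
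\]
We have $(\partial_t-\Delta)G_1=-\Delta G$ in $\mathbb R^3$, so $w^0=(kG_1*h,\,G*h)$ solves \eqref{frozen}. Both kernels are smooth away from the origin and parabolically homogeneous of degree $-2$. Therefore
\[
|G*h|\le C(d+\rho)^{-2},\qquad|G*h-G(\cdot-P)|\le C\rho\,d^{-3}\quad\mbox{if }d\ge2\rho,
\]
and the same holds for $G_1$. It follows that $\mathcal N=O(1)$ as $\rho\to0$. It also follows that each convolution differs from its kernel, centered at $P$ and restricted to $\{d\ge2\rho\}$, by $O(1)$ in $L^2(D)$. For $t>0$,
\[
\int_{\mathbb R^2}G^2\,dx=\frac1{8\pi t},\qquad\int_{\mathbb R^2}G_1^2\,dx=\frac1{4\pi t}\int_0^\infty(1-s)^2e^{-2s}\,ds=\frac1{16\pi t}.
\]
Up to bounded errors, these are to be integrated over $\rho^2<t<1$. With $L=\log(1/\rho)$, Lemma \ref{freeze} thus gives
\[
\int_DU^2=\frac{k^2L}{8\pi}+o(L),\qquad\int_DV^2=\frac{L}{4\pi}+o(L).
\]
It also shows that $Q\setminus D$ contributes $O(1)$ to $R_\xi$. Since $\lambda=K$ and $\eta=0$ in $D$,
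\[
0\le R_\xi(U,V,h/v)=\frac L{16\pi}\Big((\gamma_u-2\mu K)\kappa^2u(P)^2+2\gamma_v\Big)+o(L).
\]
Letting $\rho\to0$ proves the lemma when $2\mu K>\gamma_u$. Otherwise there is nothing to prove.
\end{proof}

\subsection{Application of the multiplicity theorem}
We now use the fact that points have zero $X_2$-capacity in $2D$. It allows us to make $\lambda$ as large as we wish near a point, at a small $L^2$ cost in the target.

\smallskip
{\bf Step 1:} The perturbations.

Shrinking $O$, we assume that $O\Subset Q_c$ and $\|y_01_O\|_H<\varepsilon/2$. Let $y_*=y_01_{Q\setminus O}$ and $\B=\F$. Choose pairwise disjoint balls $O_j\subset O$ and concentric balls $O_j'\Subset O_j$. Set
\[
\Z_j=\{z\in H:\ z=0\mbox{ outside }O_j,\ \|z\|_H\le2^{-j-1}\varepsilon\}.
\]
Every $y(z)$ equals $y_0$ outside $O$ and satisfies $\|y(z)-y_0\|_H<\varepsilon$. For a cutoff $\chi_j\in C_c^\infty(O_j')$ to be chosen below, define
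\[
\xi_j=\xi(f,y(z)-z_j),\qquad Z_j(f,z)=\Gamma^{-1}\A_f^*\big(\chi_j\,(\xi_j-(j,0))\big).
\]
The target $y(z)-z_j$ vanishes in $O_j$, so $\A_f^*\xi_j=\Gamma S(f)$ there. Write $\chi=\chi_j$ and $(\ell,\eta)=\xi_j-(j,0)$. The two components of $\Gamma Z_j$ are then
\begin{equation}\label{Zformula}
\begin{gathered}
\chi\big(\gamma_uu+j(r-2\mu u)\big)-(\partial_t\chi+\Delta\chi+\kappa\nabla v\cdot\nabla\chi)\ell-2\nabla\chi\cdot\nabla\ell,\\
\chi\gamma_vv-(\partial_t\chi+\Delta\chi)\eta+\kappa(u\Delta\chi+\nabla u\cdot\nabla\chi)\ell+2\nabla\chi\cdot(\kappa u\nabla\ell-\nabla\eta).
\end{gathered}
\end{equation}

\smallskip
{\bf Step 2:} Condition (C).

Fix $\tau>0$ with $O\subset Q_\tau$. If $f_n\rightharpoonup f$ and $z^n\to z$, then the corresponding $\xi_j$ converge weakly in $X_2(Q_\tau)^2$, by Lemma \ref{linear}. So they converge strongly in $L^4(Q_\tau)$, and their gradients converge strongly in $L^2(Q_\tau)$. The control does not appear explicitly in \eqref{Zformula}. Hence (C) follows from Lemma \ref{state}(a).

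\smallskip
{\bf Step 3:} Choice of $\chi_j$.

Let $\|f\|_{L^p}\le j$ and $z\in\Z$. By \eqref{adj1}, \eqref{adj2} and Lemma \ref{state}(a), the functions $u,v,\ell,\eta$ are bounded in $L^\infty(O_j')$ and their gradients are bounded in $L^4(O_j')$. Thus \eqref{Zformula} gives
\[
\|Z_j(f,z)\|_H\le C_j\|\chi_j\|_{X_2},
\]
with $C_j$ independent of $f$, $z$ and $\chi_j$.

Let $d$ be the parabolic distance to the center of $O_j$. Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Consider the usual logarithmic cutoff $\chi=\psi(n^{-1}\log(1/d))$. Its derivatives are supported in $\{e^{-2n}\le d\le e^{-n}\}$, where
\[
d\,|\nabla\chi|+d^2\big(|\partial_t\chi|+|D^2\chi|\big)\le C/n.
\]
The integral of $d^{-4}$ over this set is $Cn$, so $\|\chi\|_{X_2}\le Cn^{-1/2}$. Taking $n$ large, we obtain $\chi_j\in C_c^\infty(O_j')$ which equals $1$ on a ball $D_j$ and satisfies
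\begin{equation}\label{small}
Z_j(f,z)\in\Z_j\quad\mbox{whenever }\|f\|_{L^p}\le j\mbox{ and }z\in\Z.
\end{equation}

\smallskip
{\bf Step 4:} Condition (E) and conclusion.

Let $f$ be a local minimizer of $J_{y(z)}$, and suppose that $z_j=Z_j(f,z)$. By linearity,
\[
\xi(f,y(z))=\xi_j-(\A_f^*)^{-1}\Gamma z_j=\xi_j-\chi_j\,(\xi_j-(j,0)),
\]
and this equals $(j,0)$ in $D_j$. Lemma \ref{kelley} gives
\[
(2\mu j-\gamma_u)\,\kappa^2\min_{\overline O}u^2\le2\gamma_v.
\]
The minimum is positive by Lemma \ref{state}(b), so this holds for only finitely many $j$. Together with \eqref{small}, this proves (E).

Finally, apply Theorem \ref{abstract}, taking for $\Pi_n$ the orthogonal projection of $H$ onto the pairs of polynomials of degree at most $n$. This proves Theorem \ref{T1}. \qed

\begin{remark}
No selection $y\mapsto f(y)\in M(y)$ is continuous on a nonempty open subset of $H$, even for the weak topology on the controls. Indeed, let $f_1\ne f_2$ belong to $M(y)$, and let $e=S(f_1)-S(f_2)\ne0$. Comparing costs, we find that $(S(f(y+\theta e)),e)_H$ is at least $(S(f_1),e)_H$ for $\theta>0$, and at most $(S(f_1),e)_H-\|e\|_H^2$ for $\theta<0$.
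\end{remark}

\section{Proof of Theorem \ref{T2}}\label{S4}

In this section $\gamma_f>0$ and $a<0<b$. Oscillating variations are now admissible where $\eta=0$, and they detect an arbitrarily small gradient of $\lambda$.

\subsection{A condition of Goh type}

\begin{lemma}\label{goh}
Let $f$ be a local minimizer of $J_y$. Suppose that $\xi(f,y)=(\delta x_1,0)$ in a ball $D\Subset Q_c$, where $\delta$ is a constant. Then $\delta=0$.
\end{lemma}

\begin{proof}
Choose $P=(t_0,x_0)\in D$ with $v(P)>0$, and let $k=\kappa u(P)$. For $\Psi\in C_c^\infty(\mathbb R^3)$ and small $\rho$, put $\Psi_\rho=\Psi\big((t-t_0)/\rho^2,(x-x_0)/\rho\big)$ and
\[
U^0=-k\Delta\Psi_\rho,\qquad V^0=(\partial_t-\Delta)\Psi_\rho,\qquad h=(\partial_t-\Delta)^2\Psi_\rho.
\]
Then \eqref{frozen} holds, and
\[
\|w^0\|_{L^2}=O(1),\qquad\|\nabla V^0\|_{L^2}=O(\rho^{-1}),\qquad\mathcal N=O(\rho^\alpha).
\]
By \eqref{fbound}, $f=0$ in $D$. Hence Lemma \ref{necessary} applies to $F=h/v$.

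Let $(U,V)=\A_f^{-1}(0,h)$. By Lemma \ref{freeze}, $\|U-U^0\|_{L^2(Q)}=O(\rho^\alpha)$. Since $fV^0=0$,
\[
(\partial_t-\Delta+1-f)(V-V^0)=U-V^0,
\]
so $V-V^0$ is bounded in $X_2$. All terms of $R_\xi$ other than $\kappa\delta\int_DU\partial_{x_1}V$ are bounded. Using $\int\Delta\Psi\,\partial_{x_1}\Delta\Psi=0$, we obtain
\[
0\le R_\xi(U,V,F)=\kappa\delta\int U^0\partial_{x_1}V^0+O(\rho^{\alpha-1})=-\frac{\kappa^2u(P)\,\delta\,I}{\rho}+O(\rho^{\alpha-1}),
\]
where $I=\int\Delta\Psi\,\partial_{x_1}\partial_t\Psi$. Thus $\delta I\le0$ for every $\Psi$. For $\Psi=\Psi_0\cos(n(x_1\pm t))$ we have $I=\pm\frac12n^4\int\Psi_0^2+o(n^4)$ as $n\to\infty$. So $I$ takes both signs, and $\delta=0$.
\end{proof}

\subsection{Bounded perturbations near the final time}
\

\smallskip
{\bf Step 1:} The sets $\B$ and $\Z_j$.

Choose $R_0>0$ with $\gamma_fR_0^p/p>J_{y_0}(0)$. Let $\B=\{f\in\F:\|f\|_{L^p}\le R_0\}$, and fix
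\begin{equation}\label{Lambda}
\Lambda>\sup_{f\in\B}\|S(f)-S(0)\|_{L^\infty(Q_{T/2})}.
\end{equation}
If $y_0=S(0)$, then $J_{y_0}(0)=0$ and $R_0$ can be arbitrarily small. By Lemma \ref{state}(a), any $\Lambda>0$ is then allowed.

For $\varepsilon<\frac12\min\{1,T\}$ put
\[
\varepsilon_1=\varepsilon,\qquad\varepsilon_{j+1}=\varepsilon_j^6,\qquad t_j=T-\varepsilon_j,\qquad O_j=(t_j,t_{j+1})\times\Omega.
\]
Let $y_*=y_0$ for $t<t_1$ and $y_*=S(0)$ for $t>t_1$. Let
\[
\Z_j=\{z\in H:\ z=0\mbox{ outside }O_j,\ |z|\le\Lambda\}.
\]
We have $J_{y(z)}(0)\le J_{y_0}(0)+C\Lambda^2\varepsilon$. So, for small $\varepsilon$, $M(y(z))\subset\B$ for all $z\in\Z$.

\smallskip
{\bf Step 2:} The perturbations.

Choose smooth functions $\theta_j(t)$ with $\theta_j=0$ for $t\le T-\varepsilon_j/2$, $\theta_j=1$ for $t\ge T-\varepsilon_j/4$, and $|\theta_j'|\le C/\varepsilon_j$. Choose $\phi_j\in C_c^\infty((t_j,T-\varepsilon_j/2)\times\Omega_c)$ such that $\|\phi_j\|_{C^2}\le1/j$ and $\phi_j=\delta_jx_1$ in some ball $D_j$, with $\delta_j\ne0$. Define
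\begin{gather*}
\xi_j=(\A_f^*)^{-1}\big(1_{\{t>t_{j+1}\}}\Gamma(S(f)-y(z))\big),\\
Z_j(f,z)=1_{O_j}\,(S(f)-S(0))+\Gamma^{-1}\big(\theta_j'\xi_j-\A_f^*(\phi_j,0)\big).
\end{gather*}
The function $Z_j$ vanishes outside $O_j$. The term $\A_f^*(\phi_j,0)$ depends on $f$ only through $u$, $\nabla u$ and $\nabla v$. Hence (C) follows from Lemmas \ref{state}(a) and \ref{linear}.

\smallskip
{\bf Step 3:} Condition (E).

Let $f\in\B$ be a local minimizer of $J_{y(z)}$. In $Q_{t_1}$ we have $|S(f)-y(z)|\le2\Lambda$. By \eqref{adj1} and \eqref{fbound}, $f$ is bounded in $Q_{t_1}$. By Lemma \ref{state}(c), $\nabla u$ and $\nabla v$ are bounded in $Q_{t_2}$. Therefore $\|\A_f^*(\phi_j,0)\|_{L^\infty}\to0$. Moreover, by \eqref{adj1},
\[
\|\theta_j'\xi_j\|_{L^\infty}\le C\varepsilon_j^{-1}\varepsilon_{j+1}^{1/p}=C\varepsilon_j^{6/p-1}\to0.
\]
Since \eqref{Lambda} is strict, $Z_j(f,z)\in\Z_j$ for all large $j$.

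Suppose that $z_j=Z_j(f,z)$ for some $j$, and let $\hat\xi=\theta_j\xi_j+(\phi_j,0)$. In $O_j$,
\[
\A_f^*\hat\xi=-\theta_j'\xi_j+\A_f^*(\phi_j,0)=\Gamma(S(f)-S(0)-z_j)=\Gamma(S(f)-y(z)).
\]
For $t>t_{j+1}$ we have $\hat\xi=\xi_j$, and again $\A_f^*\hat\xi=\Gamma(S(f)-y(z))$. By \eqref{adj1}, $\xi(f,y(z))=\hat\xi$ in $Q_{t_j}$. In particular $\xi(f,y(z))=(\delta_jx_1,0)$ in $D_j$, which contradicts Lemma \ref{goh}. This proves (E).

\smallskip
{\bf Step 4:} Conclusion.

Theorem \ref{abstract} provides the target in (i). If $y_0\in L^q(Q)^2$ with $q<\infty$, then $\|y-y_0\|_{L^q}\to0$ as $\varepsilon\to0$, because $S(0)$ is bounded in $Q_{T/2}$.

For the last assertion of (ii), let $m_n\ge0$ be a mollifier of radius $1/n$. Let $Q^n$ be the set of points of $Q$ at distance larger than $2/n$ from $\partial Q$, and take
\[
\Pi_ny=S(0)+m_n*\big(1_{Q^n}(y-S(0))\big).
\]
When $y_0=S(0)$, the function $y_n-S(0)$ belongs to $C_c^\infty(Q)^2$ and is bounded by $\Lambda$. This proves Theorem \ref{T2}. \qed

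\section{Proof of Theorem \ref{T3}}\label{S5}

In this section the control cost is $\int_{Q_c}\beta(f)$, where $\beta(s)=\frac{\gamma_f}p|s|^p+\frac\sigma2s^2$. We take $\sigma=0$ in part (i) and $\sigma>0$ in part (ii), and we keep the notation $J_y$ and $M(y)$.

\smallskip
{\bf Step 1:} Generic uniqueness.

The function
\[
\Phi(y)=\frac12\|y\|_H^2-\min_\F J_y=\sup_{f\in\F}\Big\{(S(f),y)_H-\frac12\|S(f)\|_H^2-\int\beta(f)\Big\}
\]
is finite, convex and lower semicontinuous, hence continuous. If $f\in M(y)$, then $S(f)\in\partial\Phi(y)$. Since $S$ is injective, $M(y)$ is a singleton wherever $\Phi$ is G\^ateaux differentiable. By Mazur's theorem \cite[Theorem 1.20]{Phelps}, a continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense $G_\delta$ set. This proves (i).

\smallskip
{\bf Step 2:} Nondegenerate targets are dense.

Let now $\sigma>0$ and $\F=L^p(Q_c)$. A continuous function on a Hilbert space has a proximal subgradient at each point of a dense set \cite[Chapter 1, Theorem 3.1]{CLSW}. Applied to $-\Phi$, this gives a dense set of targets $y$ for which there are $e\in H$ and $C>0$ with
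\[
\Phi(y+z)\le\Phi(y)+(e,z)_H+C\|z\|_H^2\quad\mbox{for all small }z.
\]
Fix such a $y$. Then $\partial\Phi(y)=\{e\}$, so $M(y)=\{f\}$ with $S(f)=e$. For $\tilde f$ near $f$ take $z=(S(\tilde f)-e)/(2C)$, and bound $\Phi(y+z)$ from below by using $\tilde f$ in the supremum. This gives
\[
J_y(\tilde f)-J_y(f)\ge\frac1{4C}\|S(\tilde f)-S(f)\|_H^2.
\]
Let $\xi=(\lambda,\eta)=\xi(f,y)$. The first order condition is $\beta'(f)+v\eta=0$ in $Q_c$. By \eqref{expansion} and \eqref{deriv}, every bounded $F$ satisfies
\begin{equation}\label{growth}
\frac12\int\beta''(f)F^2+R_\xi(U,V,F)\ge\frac1{4C}\|(U,V)\|_H^2,\qquad(U,V)=\A_f^{-1}(0,vF).
\end{equation}
By truncation and monotone convergence, \eqref{growth} holds for all $F\in L^2(Q_c)$.

\smallskip
{\bf Step 3:} Uniqueness in a neighborhood of $y$.

Suppose that $y_n\to y$ and that $f_n\ne\tilde f_n$ belong to $M(y_n)$. Both sequences are bounded, and their weak limit points minimize $J_y$. So both converge weakly to $f$. The minimal values and the states converge, hence so do the control costs. Each of the two terms of the control cost is weakly lower semicontinuous, so the $L^p$ norms converge. Thus $f_n,\tilde f_n\to f$ strongly in $L^p$, and a.e.\ along a subsequence. Put
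\[
F_n=\frac{\tilde f_n-f_n}{\|\tilde f_n-f_n\|_{L^2}},\qquad(U_n,V_n)=\frac{S(\tilde f_n)-S(f_n)}{\|\tilde f_n-f_n\|_{L^2}},\qquad\xi_n=\xi(f_n,y_n).
\]
We may assume that $F_n\rightharpoonup F$ in $L^2$. By \eqref{mid} and Lemma \ref{linear}, $(U_n,V_n)\rightharpoonup(U,V)=\A_f^{-1}(0,vF)$ in $W_2\times X_2$, and $\xi_n\to\xi$ in $X_2\times W_2$. In particular, $U_n$ and $\nabla V_n$ converge strongly in $L^3$, and $V_n$ converges strongly in $L^4$. Hence
\[
R_{\xi_n}(U_n,V_n,F_n)\to R_\xi(U,V,F).
\]
Since $J_{y_n}(\tilde f_n)=J_{y_n}(f_n)$, \eqref{expansion} and the first order condition for $f_n$ give
\[
0=\frac12\int w_nF_n^2+R_{\xi_n}(U_n,V_n,F_n),\qquad w_n=2\int_0^1(1-\theta)\beta''\big(f_n+\theta(\tilde f_n-f_n)\big)\,d\theta.
\]
As $w_n\ge\sigma$ and $\|F_n\|_{L^2}=1$, we get $R_\xi(U,V,F)\le-\sigma/2$. So $(U,V)\ne0$.

On the other hand, $w_n\to\beta''(f)$ a.e. For every $m>0$ this gives $\min\{w_n,m\}^{1/2}F_n\rightharpoonup\min\{\beta''(f),m\}^{1/2}F$ in $L^2$. Hence $\liminf\int w_nF_n^2\ge\int\beta''(f)F^2$, and the left-hand side of \eqref{growth} is nonpositive. This contradicts $(U,V)\ne0$.

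Thus the minimizer is unique in a neighborhood of each target from Step 2, and (ii) follows. \qed

\end{document}
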